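\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}

\title{Coagent Networks, One Call at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A coagent network is a reinforcement learning agent made of stochastic policies that call one another until an action is sent to the environment. Shokrian Zini, Pedramfar, Riemer, Moradipari and Liu showed that its policy gradient is the sum of the policy gradients of its coagents, however the parameters are shared. Their proof starts from the classical policy gradient theorem and then expands and regroups a sum over execution paths. We show that their formula is the derivative of a single Bellman equation, indexed by the calls to the coagents. The resulting proof uses no earlier gradient theorem and no sum over paths, and it covers loops of unbounded length. The same equation gives the synchronous, asynchronous and non-Markov versions. For the last of these we state explicit regularity conditions and show by example why conditions are needed.
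\end{abstract}

\section{Introduction}

\textbf{Background and related works. }
Many reinforcement learning agents make several random internal decisions before each action. An option-critic agent, for instance, decides whether to end its current option, which option comes next, and only then what to do \cite{bacon}. Coagent networks \cite{thomasbarto,thomas} treat each decision maker as a policy in its own right. Their basic theorem says that if each coagent follows its own policy gradient, the network follows the gradient of its return.

Kostas, Nota and Thomas \cite{kostas20} proved this for disjoint parameters, including asynchronous execution. They build a separate Markov decision process for each coagent and verify that it describes what that coagent experiences. Shared parameters were treated for hierarchical options in \cite{riemer}, and were added to the theorem of \cite{kostas20} by the chain rule in \cite{kostas23}. Our subject is the main theorem of Shokrian Zini et al.\ \cite[Theorem 3.1]{zini}, which allows arbitrary sharing and an order of execution that depends on the coagents' actions. Theirs is the shortest proof we know in that generality, and it has four stages. They apply the classical policy gradient theorem (PGT) \cite{sutton} with entire execution paths as actions, differentiate the product that gives the probability of a path, sum over prefixes to obtain the state weights, and sum over suffixes, by iterating a Bellman equation between consecutive coagents, to obtain the action values. Related formulas have been derived by likelihood ratios for fixed computation graphs \cite{schulman,weber} and for agents with an internal state \cite{kar}.

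The tools we use are known. Differentiating a Bellman equation is how the classical PGT is proved \cite{sutton}. Its finite-difference form is the performance difference lemma \cite{kakade}, and \cite{lee} gives undiscounted versions of both results in terms of an inverse matrix. Splitting a decision into successive steps is an old device \cite{ndp}, applied to options in \cite{levy,dac}. The closest use of it is by Matsunaga et al.\ \cite{acpo}, who serialize a fixed number $N$ of agents, discount each step by $\gamma^{1/N}$, apply the classical PGT and rescale. In a coagent network the number of internal steps varies, so we leave them undiscounted. This is a transition-dependent discount \cite{white}, used in the same way for the tokens of a language agent in \cite{wen}.

\textbf{Contributions and novelties. }
Our contribution is a choice of index set. The formula of \cite{zini} is a sum over triples consisting of a network state, a coagent and a local state. We take these triples, which we name \emph{calls}, as the states of a Markov chain. The weights in the formula are then the entries of one inverse matrix. This gives
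\begin{itemize}
\item a self-contained proof of the coagent PGT (Theorem~\ref{thm:main}) whose only calculation is the one behind the classical PGT.
\end{itemize}
In other words, the work that \cite{zini} cites in its first stage already proves the whole theorem, and the other three stages can be dropped. By changing what a call records, we also obtain
\begin{itemize}
\item the synchronous, asynchronous and non-Markov versions (Section~\ref{sec:async}), with no separate calculation for simultaneous coagents and no appeal to the reduction in \cite{kostas20}.
\end{itemize}
Section~\ref{sec:examples} gives examples, and non-examples that explain the hypotheses.

\section{Preliminaries}

An agent $\Pi$ acts in a Markov decision process with finitely many states and actions and with discount $\gamma\in[0,1]$, where $0^0=1$. The state $x^{(t)}$ at time $t$ may include the agent's memory. The initial state $x_0$ has law $d(x_0)$. An action $a$ sent to the environment is called \emph{primitive}. It moves the state from $x$ to some $x'$, earns the reward $r_t=R(x,a,x')$ and advances the time by one. An episode may end, after which no visits or rewards are counted. The expected return and the discounted state weights are
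\[
J_\Pi=\E\sum_{t\ge0}\gamma^t r_t,
\qquad
d(x|x_0)=\sum_{t\ge0}\gamma^t\Pr(x^{(t)}=x\mid x_0).
\]
The agent has a parameter $\theta$ in an open subset of $\mathbb{R}^p$. The environment, the reward function and the initial law do not depend on $\theta$.

\section{Coagent Network}

We first recall the model of \cite[Definitions 1 and 2]{zini}.

\begin{dfn}\label{dfn:cn}
A \textbf{coagent network} consists of finitely many policies $\pi_o(u_o|x_o)$, the coagents, and a rule $\Delta$. Each coagent has finitely many local states $x_o$ and actions $u_o$, and is a differentiable function of the whole vector $\theta$. A time step runs as follows.
\begin{itemize}
\item The state $x$ specifies a first coagent and its local state.
\item When coagent $o$ has drawn $u_o$ at $x_o$, the rule $\Delta$ uses $(o,x_o,u_o)$ to select the next coagent and its local state. The rule may be random, but does not depend on $\theta$.
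\item Almost surely, one of these draws triggers a primitive action. This completes the \textbf{execution path} of the time step.
\end{itemize}
If $\gamma=1$, we make the usual assumption that the episode ends almost surely. These termination conditions are understood for each $\theta$ and from each point of an execution.
\end{dfn}

\textbf{Values and weights of coagents. }
As in \cite{zini}, all coagents receive the rewards of the network, and their local states are Markov: $(o,x_o,u_o)$ determines the law of the subsequent rewards. The action value $Q_{\pi_o}(x_o,u_o)$ is the expected sum of these rewards, discounted from the current time step. Let $N(x_o|x)$ be the expected number of times that $o$ acts at $x_o$ in an execution path started from $x$, and put
\begin{equation}\label{eq:weights}
d(x_o,x|x_0)=d(x|x_0)\,N(x_o|x).
\end{equation}

\begin{rmk}
In \cite{zini}, the second factor in \eqref{eq:weights} is described as the probability of reaching $x_o$ in the path. The two agree if $x_o$ cannot recur within a path. That is automatic if $\Delta$ forces every path to be finite whatever the coagents choose, since a recurrence could be repeated forever. If $x_o$ can recur, visits have to be counted with multiplicity for the theorem to be true (Section~\ref{sec:examples}, Example 2).
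\end{rmk}

\begin{dfn}\label{dfn:call}
A \textbf{call} is a triple $z=(x,o,x_o)$ that can occur in an execution: the current time step began at $x$, and $o$ is about to act at $x_o$. We write $\Z$ for the set of calls, $\pi(u|z)=\pi_o(u|x_o)$ and $Q(z,u)=Q_{\pi_o}(x_o,u)$. We write $V(z)$ for the expected return from $z$ before the action is drawn.
\end{dfn}

\textbf{Matrix notation. }
Starting from a call $z_0$, let $z_1,z_2,\dots$ be the later calls, numbered consecutively across time steps. Let $t_n$ be the number of primitive actions taken before $z_n$. A term involving $z_n$ is zero if the episode has already ended. Let $r(z,u)$ be the expected immediate reward of action $u$ at call $z$, which is zero for an internal action, and set
\[
(\pi f)(z)=\sum_u\pi(u|z)f(z,u),
\qquad
(Kg)(z,u)=\E\big[\gamma^{t_1}g(z_1)\mid z_0=z,\ u\big].
\]
Thus $K$ passes to the next call, and discounts only if the environment has moved. Neither $K$ nor $r$ depends on $\theta$.

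\subsection{Policy Gradient Theorem}

\begin{thm}[{\cite[Theorem 3.1]{zini}}]\label{thm:main}
The expected return of a coagent network is differentiable, and
\begin{equation}\label{eq:main}
\nabla J_\Pi=\sum_{x_0}d(x_0)\sum_o\sum_{x,\,x_o}d(x_o,x|x_0)
\sum_{u_o}\nabla\pi_o(u_o|x_o)\,Q_{\pi_o}(x_o,u_o).
\end{equation}
\end{thm}

\begin{proof}
By the Markov property,
\begin{equation}\label{eq:powers}
(\pi K)^n(z,z')=\E\big[\gamma^{t_n}\one\{z_n=z'\}\mid z_0=z\big].
\end{equation}
Almost surely, either the episode ends, or $\gamma<1$ and $t_n\to\infty$. So $(\pi K)^n\to0$ by bounded convergence. The eigenvalues of the finite matrix $\pi K$ therefore have modulus less than one, and
\[
D:=\sum_{n\ge0}(\pi K)^n=(I-\pi K)^{-1}.
\]
Adding the rewards call by call gives the absolutely convergent series $V=D\pi r$, which is differentiable in $\theta$ by Cramer's rule.

Conditioning on the action and then on the next call gives $V=\pi Q$ and $Q=r+KV$. Hence, for the derivative $\partial$ in any coordinate of $\theta$,
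\begin{equation}\label{eq:key}
\partial V=(\partial\pi)Q+\pi K\,\partial V,
\qquad\text{that is,}\qquad
\partial V=D\,(\partial\pi)\,Q.
\end{equation}

Take the row of \eqref{eq:key} indexed by the first call at $x_0$. By \eqref{eq:powers}, the entry of $D$ in this row and in column $(x,o,x_o)$ is the expected number of occurrences of that call, an occurrence at time $t$ having weight $\gamma^t$. It thus equals $\sum_t\gamma^t\Pr(x^{(t)}=x\mid x_0)N(x_o|x)=d(x_o,x|x_0)$. Averaging over $x_0$ gives \eqref{eq:main}.
\end{proof}

\begin{rmk}
The sum over coagents in \eqref{eq:main} is part of the matrix product in \eqref{eq:key}. Sharing parameters only means that several rows of $\pi$ depend on the same coordinate of $\theta$, so it needs no argument. Likewise, a network with loops can have infinitely many execution paths, but it has finitely many calls, so no infinite sum is differentiated term by term.
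\end{rmk}

\subsection{(A)Synchronous Coagent Networks}\label{sec:async}

In the extensions considered in \cite{zini}, the input of a coagent may not determine what happens next. We therefore let a call record more than the coagent sees.

Let $\Z$ be a countable set of records. Each $z\in\Z$ specifies a coagent $o(z)$ and its input $y(z)$, and the action is drawn from a finite set with law $\pi(u|z)=\pi_{o(z)}(u|y(z))$, differentiable in $\theta$. We require that $(z,u)$ determine, independently of $\theta$ and of the past, the joint law of the next call, the reward and whether time advances. The full history is always such a record; this is the Markov trick of \cite{kostas20,zini}. We define $V,Q,r,K$ as before, with $Q(z,u)$ the expected return given $(z,u)$, and put $D=\sum_n(\pi K)^n$.

Let $\mu$ be the law of the first call, which does not depend on $\theta$, and let $\rho=\mu D$. The weight and action value seen by coagent $o$ at input $y$ are
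\begin{equation}\label{eq:local}
d_o(y)=\sum_{z:\,o(z)=o,\;y(z)=y}\rho(z),
\qquad
Q_o(y,u)=\sum_{z:\,o(z)=o,\;y(z)=y}\frac{\rho(z)}{d_o(y)}\,Q(z,u),
\end{equation}
where inputs with $d_o(y)=0$ are omitted. The PGT now reads
\begin{equation}\label{eq:general}
\nabla J_\Pi=\sum_z\rho(z)\sum_u\nabla\pi(u|z)\,Q(z,u)
=\sum_o\sum_y d_o(y)\sum_u\nabla\pi_o(u|y)\,Q_o(y,u).
\end{equation}
If $\Z$ is finite and the termination conditions of Definition~\ref{dfn:cn} hold, this is already proved. The derivation of \eqref{eq:key} did not use the form of a call, and multiplying it by $\mu$ gives the first equality. The second collects the calls with the same coagent and input.

\textbf{Synchronous Coagent Network. }
Here the coagents form layers, and those in one layer act simultaneously. Each reads the state $s$ and outputs of the preceding layer. Call the coagents one at a time, layer by layer, and let $z$ record $s$ and the outputs drawn so far in the time step. No coagent reads an output of its own layer, so the joint law is unchanged. The set $\Z$ is finite, and \eqref{eq:general} holds.

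This is the synchronous formula of \cite{zini}. Indeed, $\rho(z)$ is the discounted weight of $s$ times the probability that a pass through the network at $s$ meets $z$. Since $y$ contains $s$, the first factor cancels in $\rho(z)/d_o(y)$ and leaves $\Pr(z|y)$. Since $u$ is independent of $z$ given $y$, the value $Q_o(y,u)$ is the expected return given the coagent's own input and action.

\textbf{Non-Markov Coagent Network. }
When coagents may read unbounded histories, $\Z$ is infinite. This case is stated in \cite[Theorem 3.2]{zini} without regularity conditions, but some are needed (Section~\ref{sec:examples}). Below, a prime denotes evaluation at $\theta'$.

\begin{thm}\label{thm:general}
Let $\Z$ be countable and fix $\theta$. Suppose that there are constants $B$ and $L$ such that
\begin{itemize}
\item[(a)] $\sum_z\rho(z)<\infty$ at $\theta$;
\item[(b)] for all $\theta'$ near $\theta$, the expected discounted sum of absolute rewards from any $(z,u)$ is at most $B$;
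\item[(c)] for all $\theta'$ near $\theta$ and all $z$, $\ \sum_u|\pi'(u|z)-\pi(u|z)|\le L|\theta'-\theta|$.
\end{itemize}
Then $J_\Pi$ is differentiable at $\theta$, and \eqref{eq:general} holds.
\end{thm}

The proof is \eqref{eq:key} with differences in place of derivatives, and is given in Appendix~\ref{app:general}. Condition (a) says that the weights in \eqref{eq:general} are summable. For $\gamma<1$, it holds if the expected number of calls per time step is bounded, and (b) holds if rewards are bounded. Condition (c) follows from differentiability if only finitely many pairs $(o,y)$ carry parameters.

\textbf{Asynchronous Coagent Network. }
In the model of \cite{kostas20}, time is divided into atomic steps. In each, every one of $m$ coagents tosses a coin whose bias may depend on its input and the clock. It then either draws a new output or keeps the old one. Take atomic steps as time steps, regard each coin as a coagent without parameters, and call $\pi_o$ only when it draws a new output. Let $z$ record the history. There are at most $2m$ calls per step, and each $\pi_o$ has finitely many inputs. So (a)--(c) hold if $\gamma<1$, and also if $\gamma=1$ and the expected remaining length of the episode is bounded uniformly near $\theta$.

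To recognize the result, note that $\nabla\pi=\pi\nabla\ln\pi$ where $\pi>0$. Where $\pi=0$ we have $\nabla\pi=0$, since $\pi$ is at a minimum. With $u_n$ the action at call $n$, the term of coagent $o$ in \eqref{eq:general} is therefore
\[
\E\sum_{n:\,o(z_n)=o}\gamma^{t_n}\,\nabla\ln\pi_o(u_n|y(z_n))\sum_{k\ge0}\gamma^k r_{t_n+k},
\]
which converges absolutely by (a)--(c). This is the asynchronous local policy gradient of \cite{kostas20}, now with arbitrary parameter sharing.

\section{Examples and Applications}\label{sec:examples}

\textbf{1) A single coagent:}
If one coagent reads the state and acts once per time step, calls are states. Theorem~\ref{thm:main} is then the classical PGT, and its proof is that of \cite{sutton} in matrix form.

\textbf{2) A loop:}
Let $0<\theta<\frac12$. A coagent with one local state calls itself again with probability $\frac12$, ends the episode with reward $1$ with probability $\theta$, and ends it with reward $0$ otherwise. Then $J_\Pi=2\theta$. There are infinitely many execution paths but only one call, and $D=N=2$. The inner sum in \eqref{eq:main} is $1$, so the theorem gives the correct derivative $2$. Using the probability of reaching the local state in place of $N$ would give $1$.

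\textbf{3) Hierarchical options:}
A termination function $\beta$ is a coagent with two actions, to stop with probability $\beta$ and to continue with probability $1-\beta$. A call $z$ to it contributes
\[
-\rho(z)\,\nabla\beta(z)\,\big(Q(z,\text{continue})-Q(z,\text{stop})\big)
\]
to the gradient. This is the advantage form of the termination gradient \cite{bacon,riemer}, at any depth of the hierarchy.

\textbf{Non-examples:}
In each case below, $|\theta|<1$ and every action probability has derivative zero at $\theta=0$. Also $J_\Pi(0)=0$, so a PGT would force $J_\Pi(\theta)=o(\theta)$.
\begin{itemize}
\item \emph{No termination with $\gamma=1$.} At each time step, a coagent ends the episode with reward $1$ with probability $\theta^2$, and otherwise earns nothing. Then $J_\Pi(\theta)=1$ for $\theta\ne0$. A similar discontinuity is discussed in \cite{lee}.
\item \emph{Without (a).} The episode has one time step. On its $k$-th call, a coagent raises a flag with probability $\theta^2$, and the rule calls it again with probability $\sqrt{k/(k+1)}$. The reward is $1$ if a flag was ever raised and $0$ otherwise. There are at least $k$ calls with probability $k^{-1/2}$, so the path is almost surely finite. Conditions (b) and (c) hold, yet for integers $j\ge2$,
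\[
J_\Pi(1/j)\ge j^{-1}\big(1-(1-j^{-2})^{j^2}\big)\ge(1-e^{-1})/j.
\]
\item \emph{Without (c).} Let $\gamma=\frac12$. At time $t$, a coagent earns $1$ with probability $\sin^2(2^t\theta)$ and $0$ otherwise. Conditions (a) and (b) hold, yet the term $t=j$ alone gives $J_\Pi(2^{-j})\ge2^{-j}\sin^2 1$ for $j\ge1$.
\end{itemize}

\section{Conclusion and Future Works}

Indexed by calls, a coagent network satisfies the Bellman equation $V=\pi(r+KV)$, in which the data $r$ and $K$ do not depend on the parameters. Its derivative is the coagent policy gradient theorem. The order of execution, the loops and the timing are all carried by $K$, which is why one calculation serves for all of them. We have kept to discrete states and finite action sets. It would be useful to work out the corresponding conditions for continuous actions and for the average reward criterion.

\appendix

\section{Non-Markov Coagent Network PGT}\label{app:general}

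This appendix is needed only for infinite sets of calls and for the closing remark. The proof of Theorem~\ref{thm:main} does not depend on it.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Put $h=\theta'-\theta$. By (b), the functions $V,V',Q,Q'$ are bounded by $B$ and satisfy the Bellman equations. Subtracting these gives
\[
V'-V=(\pi'-\pi)Q'+\pi K(V'-V).
\]
Iterate this $n$ times and average over any law $\nu$ on $\Z$ with $\|\nu D\|_1<\infty$. The remainder is at most $2B\|\nu(\pi K)^n\|_1$, which tends to zero because it is a term of a convergent series. Using (c) for the inequality, we get
\begin{equation}\label{eq:difference}
\nu(V'-V)=\nu D(\pi'-\pi)Q',
\qquad
|\nu(V'-V)|\le BL\,\|\nu D\|_1\,|h|.
\end{equation}

Suppose that $\rho(z)>0$. Then $c=(\mu(\pi K)^k)(z)>0$ for some $k$, and $cD(z,\cdot)\le\rho$. By (a), we may take for $\nu$ the point mass at $z$, so $V'(z)\to V(z)$ as $h\to0$. If also $\pi(u|z)>0$, then $K((z,u),\cdot)$ is supported on calls with $\rho>0$, because $\rho\ge\rho\,\pi K$. Bounded convergence in $Q'-Q=K(V'-V)$ then gives $Q'(z,u)\to Q(z,u)$, and so
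\begin{equation}\label{eq:expand}
\big(\pi'(u|z)-\pi(u|z)\big)Q'(z,u)=h\cdot\nabla\pi(u|z)\,Q(z,u)+o(|h|).
\end{equation}
If instead $\pi(u|z)=0$, then $\nabla\pi(u|z)=0$, and \eqref{eq:expand} holds because $Q'$ is bounded.

Now take $\nu=\mu$ in \eqref{eq:difference}, so that the left side is $J_\Pi(\theta')-J_\Pi(\theta)$, and substitute \eqref{eq:expand}. For each $z$ with $\rho(z)>0$, the error summed over the finitely many $u$ is $o(|h|)$, and by (b) and (c) it is at most $2BL|h|$. By (a) and dominated convergence, the total error is $o(|h|)$. This proves differentiability and the first equality of \eqref{eq:general}. That sum converges absolutely, each coordinate being dominated by $BL\sum_z\rho(z)$, so it may be regrouped by \eqref{eq:local} to give the second.
\end{proof}

\begin{rmk}
For $\gamma<1$, this also shows that \eqref{eq:main} holds at $\theta$ if execution paths are assumed almost surely finite only in runs from the initial law at that $\theta$. A run caught in an infinite path simply earns no further reward. The first paragraph of the proof of Theorem~\ref{thm:main}, restricted to the calls with $\rho>0$, gives (a), while (b) and (c) are automatic.
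\end{rmk}

\end{document}
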